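\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newcommand{\nats}{\mathbb{N}}
\renewcommand{\phi}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\hyltl}{\mathrm{HyperLTL}}
\newcommand{\so}{\mathrm{Hyper^2LTL}}
\newcommand{\somm}{\mathrm{Hyper^2LTL_{mm}}}
\newcommand{\mn}{\curlyvee}
\newcommand{\mx}{\curlywedge}
\newcommand{\tin}{\mathrel{\triangleright}}
\newcommand{\acc}{T^{\mathrm{acc}}}
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\RO}{\mathrm{RO}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The Guard Hierarchy of Second-Order HyperLTL}
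\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Second-order HyperLTL loses no expressive power when set quantifiers are restricted to minimal or maximal sets satisfying a guard. We ask how deeply such guards have to be nested. Depth one suffices under standard semantics. Under closed-world semantics, it suffices on finite transition systems and on countable models. For closed-world semantics over arbitrary sets of traces, the answer is independent of ZFC (if ZFC is consistent): the depth needed is exactly two if $V=L$, while in a forcing extension of $L$ every level of nesting adds expressive power.
\end{abstract}

\section{Introduction}

Formulas of $\hyltl$~\cite{hyperltl} relate several executions of a system by quantifying over its traces. To capture common knowledge and asynchronous hyperproperties, Beutner et al.~\cite{BFFM} added quantifiers over sets of traces, obtaining $\so$. They also defined the fragment now called $\somm$, in which a set quantifier ranges only over the minimal, or only over the maximal, sets that satisfy a formula called its \emph{guard}. Both logics have a \emph{standard} semantics, where sets may contain arbitrary traces, and a \emph{closed-world} semantics, where they are subsets of the model.

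Guards do not make verification easier. Frenkel and Zimmermann~\cite{FZ} proved that satisfiability, finite-state satisfiability, and model-checking are equivalent to truth in third-order arithmetic for both logics. Regaud and Zimmermann~\cite{RZ} proved the same when only minimal or only maximal sets are allowed (see also the journal version~\cite{FRZ}). Their reduction adds propositions and uncountably many auxiliary traces to the model, so it does not compare what the logics can say about a given model. It also \emph{nests} guards: its guards contain guarded quantifiers themselves. The guards of the least fixed point fragment, on which the algorithm of Beutner et al.\ operates, never do. This suggests a question:
\begin{quote}
How deeply do guards have to be nested to express all of $\so$ on the same models?
\end{quote}

\subsection{Our Contributions}

We first observe that guards of unbounded depth, of either polarity alone, express all of $\so$. Under standard semantics, depth one suffices, i.e., guards without set quantifiers. Under closed-world semantics, depth one suffices on finite transition systems and on countable models, and depth two suffices on analytic models. In particular, $\so$ and $\somm$ have the same data complexity on finite structures, as Finkbeiner et al.~\cite{FFR} expected.

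Our main result concerns closed-world semantics over all models. Here, the question is independent of ZFC, provided ZFC is consistent. If $V=L$, then depth two is necessary and sufficient. In a forcing extension~$W$ of $L$, sentences of depth~$d+1$ are more expressive than sentences of depth~$d$, for every~$d$ (the number of propositions may depend on $d$). No large cardinals are used. Table~\ref{tab} summarizes the results. We do not know whether any value other than two and infinity is consistent.

\begin{table}[h]
\centering
\caption{The depth of guards needed to express all of $\so$. Every entry holds for each polarity separately.}
\label{tab}
\medskip
\begin{tabular}{lllll}
Semantics & Models & Set theory & Depth & \\
\midrule
standard & all & ZFC & at most $1$ & Theorem~\ref{thm_complete}\\
closed-world & finite-state or countable & ZFC & at most $1$ & Theorem~\ref{thm_upper}\\
closed-world & analytic & ZFC & at most $2$ & Theorem~\ref{thm_upper}\\
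closed-world & all & $V=L$ & \textbf{exactly 2} & Theorems~\ref{thm_upper} and~\ref{thm_one}\\
closed-world & all & in $W$ & \textbf{unbounded} & Theorem~\ref{thm_strict}
\end{tabular}
\end{table}

The independence does not follow from the known complexity results. These yield single sentences whose satisfiability ZFC does not decide. In our question, the equivalent sentence may be chosen anew in each universe of set theory, so a separation has to defeat all candidates in one universe.

Minimizing a set subject to a formula is a form of circumscription. Two devices that we use, saturation and complementary pairs, are familiar from that area~\cite{EG}. Cadoli et al.~\cite{CEG} showed that nested propositional circumscription climbs the polynomial hierarchy. For $\hyltl$, the quantifier alternation hierarchy is strict in ZFC~\cite{FKTZ}. Independence phenomena for automata on infinite words were found by Finkel~\cite{Finkel}. Our construction of $W$ uses the standard technique of coding by destroying stationary sets (see, e.g.,~\cite{FFZ}). Lemma~\ref{lem_hom} builds on the fact that a generic enumeration of a set of Cohen reals is again Cohen generic, which Karagila and Schlicht~\cite[Theorem~4.2]{KS} prove for Cohen's first model.

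\section{Preliminaries}

Let $\ap$ be a nonempty finite set of propositions and $\Sigma=2^{\ap}$. A trace is an element of $\Sigma^\omega$, and a model is a set of traces. If $|\ap|=1$, we identify traces with reals, i.e., elements of $2^\omega$. The cone~$[s]$ consists of the traces with prefix~$s$, and the cones generate the topology. We order traces lexicographically and write $\Delta(t,t')$ for the first position at which two distinct traces differ. A finite transition system is a finite $\Sigma$-labeled graph with initial vertices. We identify it with the set of labels of its infinite initial paths.

\subparagraph*{\boldmath$\so$.}
Formulas are given by
\[
\phi ::= \psi \mid \neg\phi \mid \phi\vee\phi \mid \exists\pi\in X.\ \phi \mid \exists X.\ \phi
\qquad\qquad
\psi ::= p_\pi \mid \neg\psi \mid \psi\vee\psi \mid \mathbf{X}\,\psi \mid \psi\,\mathbf{U}\,\psi ,
\]
with universal quantifiers and the other connectives derived as usual. The grammars in~\cite{BFFM,RZ} are prenex, and Boolean combinations serve there as abbreviations. We make them part of the syntax throughout, also for guarded formulas. The size of a formula is its number of distinct subformulas.

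The temporal formulas~$\psi$ are evaluated as in LTL, synchronously on the traces assigned to their variables. The set variable~$X_d$ denotes the model~$T$. Under standard semantics, $X_a$ denotes $\Sigma^\omega$ and set quantifiers range over the subsets of $\Sigma^\omega$. Under closed-world semantics, $X_a$ may not be used, and all variables, free or bound, denote elements or subsets of $T$.

We write $\pi\tin X$ for the formula stating that some trace in $X$ equals $\pi$. Given a formula~$\chi(\pi)$, we obtain $\phi[\chi/X]$ by replacing each $\exists\pi\in X.\ \phi'$ by $\exists\pi\in X_d.\ \chi(\pi)\wedge\phi'$, with $X_a$ in place of $X_d$ under standard semantics. Temporal formulas can express the lexicographic order, the comparison $\Delta(\pi_1,\pi_2)<\Delta(\pi_3,\pi_4)$, and that $\pi_3$ has a given letter at position~$\Delta(\pi_1,\pi_2)$.

\subparagraph*{Guards.}
In \emph{guarded} formulas, i.e., those of $\somm$, the set quantifiers are $\exists(X,\mn,\gamma).\ \phi$ and $\exists(X,\mx,\gamma).\ \phi$, where $\gamma$ is again a guarded formula. A value of $X$ that satisfies $\gamma$ is a \emph{solution}. The quantifier ranges over the $\subseteq$-minimal solutions if its polarity is $\mn$, and over the $\subseteq$-maximal ones if it is $\mx$. Every guarded formula is equivalent to a $\so$ formula~\cite[Proposition~1]{BFFM}.

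Formulas without set quantifiers have \emph{depth} zero, and
\[
\mathrm{depth}(\exists(X,\mn,\gamma).\ \phi)=\mathrm{depth}(\exists(X,\mx,\gamma).\ \phi)=\max\set{\mathrm{depth}(\gamma)+1,\ \mathrm{depth}(\phi)}.
\]
All other constructs take the maximum over their arguments. So, a formula of depth one may have any number of alternating set quantifiers. From now on, ``of depth~$d$'' means guarded and of depth at most~$d$.

\begin{remark}\label{rem_dual}
Let $\chi=\neg(\pi\tin X)$. Then $\exists(X,\mx,\gamma).\ \phi$ is equivalent to $\exists(X,\mn,\gamma[\chi/X]).\ \phi[\chi/X]$, and likewise with the polarities swapped. Hence, either polarity can be eliminated without changing the depth.
\end{remark}

\subparagraph*{Set Theory.}
We work in ZFC and refer to Jech~\cite{Jech} for forcing and constructibility. To avoid a clash of terms, we call transitive models of ZFC \emph{universes}. We use the following facts about $L$. It satisfies GCH. Its canonical well-order~$<_L$ orders the subsets of $\omega_n$ in type~$\omega_{n+1}$. On the reals, $<_L$ is projective, i.e., definable in second-order arithmetic (where set parameters are allowed). Finally, for every stationary subset~$E$ of a regular uncountable cardinal~$\kappa$, it has a $\diamondsuit(E)$-sequence~\cite{Jensen}: a sequence~$(D_\delta)_{\delta\in E}$ such that $\set{\delta\in E\mid D_\delta=y\cap\delta}$ is stationary for every $y\subseteq\kappa$.

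We write $\bC=2^{<\omega}$ for Cohen forcing, $\bC(I)$ for its finite-support power with index set~$I$, and $\RO(\bP)$ for the Boolean completion of a forcing~$\bP$. The sets of hereditary cardinality less than $\kappa$ form $H(\kappa)$.

\subparagraph*{Problem Statement.}
We say that \emph{depth~$d$ suffices} if every $\so$ sentence, over any $\ap$, is equivalent on all models under closed-world semantics to a sentence of depth~$d$. We say that the \emph{guard hierarchy is strict} if, for every $d$, some sentence of depth~$d+1$ is not equivalent in this sense to any sentence of depth~$d$. Our goal is the following result.

\begin{theorem}\label{thm_main}
\hfill
\begin{enumerate}
\item If $V=L$, then depth two suffices and depth one does not.
\item In some forcing extension of $L$, the guard hierarchy is strict.
\end{enumerate}
Hence, if ZFC is consistent, it decides neither whether some depth suffices nor, for any fixed $d\ge2$, whether depth~$d$ suffices.
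\end{theorem}

\section{Expressive Completeness}

The test for minimality or maximality hides an unrestricted set quantifier. So, if the depth is not bounded, guards are no restriction.

\begin{theorem}\label{thm_complete}
Fix a polarity.
\begin{enumerate}
\item Under either semantics, every $\so$ formula can be translated in polynomial time into an equivalent guarded formula that uses only this polarity.
\item Under standard semantics, every $\so$ formula is equivalent to a formula of depth one that uses only this polarity.
\end{enumerate}
\end{theorem}

\begin{proof}
1.) We have
\[
\forall X.\ \phi\quad\equiv\quad\exists\bigl(X,\mx,\ \phi\leftrightarrow(X=\emptyset)\bigr).\ X=\emptyset .
\]
Indeed, $\emptyset$ is a solution if and only if it satisfies $\phi$, and a nonempty set is a solution if and only if it violates $\phi$. For $\mn$, replace $\emptyset$ by $X_d$ or $X_a$, according to the semantics. Now, apply this equivalence inductively.

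2.) Fix $p\in\ap$. Let $\gamma$ state that $X$ contains exactly one of any two traces that differ only in the value of $p$ at position~$0$. Its solutions are pairwise incomparable, so all of them are minimal and maximal. Let $\chi(\pi)$ state that $X$ contains the trace obtained by prepending the letter~$\emptyset$ to $\pi$. As $X$ ranges over the solutions, $\chi$ defines every set of traces. So, we can replace each $\exists X.\ \phi$ by a quantifier with guard~$\gamma$, followed by $\phi[\chi/X]$.
\end{proof}

From now on, we consider only closed-world semantics. The next lemma allows us to use free variables in separations, and it shows that a hierarchy that does not collapse is strict.

\begin{lemma}\label{lem_collapse}
Suppose every sentence of depth~$d+1$, over any $\ap$, is equivalent to one of depth~$d$. Then, every $\so$ formula, possibly with free variables, is equivalent to one of depth~$d$.
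\end{lemma}

\begin{proof}
First, let $\phi$ be a formula of depth~$d+1$. Take a fresh proposition~$m^v$ for each free variable~$v\neq X_d$. Given a model and an assignment, add $m^v$ at all positions of those traces that belong to, or are equal to, the value of $v$. This is a bijection from the model to a marked model. On the marked model, $\phi$ is expressed by a sentence of depth~$d+1$, and hence by one of depth~$d$.

The markers are constant along each trace. So, on marked models, every temporal formula is a Boolean combination of marker-free temporal formulas and atoms~$m^v_\pi$. Replacing these atoms by $\pi\tin v$ or $\pi=v$ yields a formula of depth~$d$ equivalent to $\phi$.

By structural induction, every guarded formula is now equivalent to one of depth~$d$. Theorem~\ref{thm_complete} concludes the proof.
\end{proof}

\section{Collapsing the Hierarchy}

The proof of Theorem~\ref{thm_complete}.2 arranges the traces in pairs and picks one trace from each pair. Under closed-world semantics, the pairs have to be found inside the model. In this section, we give conditions under which this is possible and prove the first part of Theorem~\ref{thm_main}.

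\subsection{Upper Bounds}

\begin{theorem}\label{thm_upper}
Let $\phi$ be a $\so$ formula. Under closed-world semantics:
\begin{enumerate}
\item Some formula of depth one is equivalent to $\phi$ on all countable models and all finite transition systems.
\item Some formula of depth two is equivalent to $\phi$ on all analytic models.
\item If the reals have a projective well-order, some formula of depth two is equivalent to $\phi$ on all models.
\end{enumerate}
\end{theorem}

A \emph{$d$-scheme} consists of a finite list of variables and a formula~$\chi(\pi)$ of depth~$d$. Each set variable in the list comes with a polarity and a guard of depth~$d-1$, which may refer to earlier variables. An \emph{instance} over a model~$T$ assigns to each trace variable a trace of $T$, and to each set variable either $\emptyset$ or a minimal (respectively, maximal) solution of its guard. The scheme \emph{reaches} $A\subseteq T$ if $\chi$ defines $A$ in some instance.

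Quantification over instances is expressible at depth~$d$, where a disjunction covers the value~$\emptyset$. Suppose one $d$-scheme reaches all subsets of every nonempty model in some class. On that class, we can then replace each $\exists X.\ \phi'$ in a $\so$ formula by
\[
\phi'[\mathit{false}/X]\ \vee\ \text{``some instance satisfies $\phi'[\chi/X]$''}.
\]
The result has depth~$d$, since $\chi$ is never inserted into a guard. Unintended instances do no harm, as they also define subsets of $T$.

A variable with guard~$X=X_d$ serves as a Boolean flag. Hence, finitely many $d$-schemes can be merged into one that reaches all unions of sets reached by any selection of them. So, we may treat different kinds of models, and different parts of a model, by different schemes.

A \emph{matching} is a family of pairwise disjoint two-element sets.

\begin{lemma}\label{lem_match}
Let $\xi(\pi,\pi')$ have depth~$d-1$, possibly with parameters. There are $d$-schemes with the same parameters such that:
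\begin{enumerate}
\item Whenever $\xi$ defines a matching, the first scheme reaches all sets of matched traces.
\item Whenever $\xi$ defines a well-order on a set~$A$, the second scheme reaches all subsets of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
1.) Use two variables~$X_1,X_2$, each with the guard that it consists of exactly one trace from every pair. All solutions are minimal. Let $\chi$ collect the traces in $X_1$ that are lexicographically smaller than their partner and the traces in $X_2$ that are larger than their partner.

2.) By transfinite induction, there is a unique $E\subseteq A$ that contains exactly those elements of $A$ that are not immediate successors of elements of $E$. This condition is a guard of depth~$d-1$. Matching each element of $E$ with its successor covers all of $A$, except possibly its maximum. Apply the first part, and use a trace variable for the maximum.
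\end{proof}

Next, we show that depth one gives access to arithmetic without auxiliary traces. Let $\acc$ be the set of traces of $T$ that are not isolated in $T$. It is definable at depth zero. Suppose it is infinite, and let $n_0<n_1<\cdots$ enumerate the values of $\Delta$ on $\acc$. For $t\in\acc$, let $\hat t=t(n_0)t(n_1)\cdots$. The map~$t\mapsto\hat t$ is continuous and injective.

Call $Z\subseteq\acc$ a \emph{comb} if $\Delta(x,y)<\Delta(y,z)$ for all $x<y<z$ in $Z$, where $<$ is either the lexicographic order or its reverse. In a comb, $\Delta(x,y)$ for $x<y$ depends only on $x$ and increases strictly with $x$. So, an infinite comb has order type~$\omega$ or $\omega+1$, and its direction is definable from $Z$.

Infinite combs exist: by compactness, $\acc$ contains a strictly monotone sequence~$(x_i)$ with a limit~$z\in\Sigma^\omega$ such that $\Delta(x_i,z)$ increases strictly. By Zorn's lemma, there is also an infinite maximal comb, which a scheme can select with a guard of depth zero.

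\begin{lemma}\label{lem_arith}
There are formulas of depth one that interpret second-order arithmetic whenever their parameter~$Z$ is an infinite comb. In this interpretation, the relation~$\hat t(j)=a$ between traces~$t\in\acc$ and numbers~$j$ is definable at depth zero, for each $a\in\Sigma$.
\end{lemma}

\begin{proof}
\emph{Finite sets.} Let $F\subseteq T$ be finite with at least two elements, and let $t,t'\in F$ maximize $\Delta$. Then, $F$ is contained in a maximal set on which $\Delta$ is bounded by $\Delta(t,t')$. This set is finite, and hence lexicographically well-ordered. By Lemma~\ref{lem_match}, a $1$-scheme reaches all finite subsets of $T$. A set with at least two elements is finite if and only if $\Delta$ has a maximum on it. So, we can quantify over exactly the finite subsets of $T$ at depth one.

\emph{Finite relations.} Let $t_1,\ldots,t_k$ be a sequence in $\acc$, possibly with repetitions, and let $F=\set{t_1,\ldots,t_k}$. Since no $t_i$ is isolated, there are $b_1,\ldots,b_k\in T\setminus F$ such that $\Delta(b_1,t_1)<\cdots<\Delta(b_k,t_k)$ and these numbers exceed all values of $\Delta$ on $F$. Then, $t_i$ is the unique trace in $F$ that maximizes $\Delta(b_i,\cdot)$. Thus, the sets~$F$ and $\set{b_1,\ldots,b_k}$ define the sequence at depth zero, with the $b_i$ as its positions. A finite relation on $\acc$ is encoded by concatenating its tuples, with a third finite set marking the positions at which tuples start. Hence, we can quantify over finite relations on $\acc$ at depth one.

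\emph{Arithmetic.} Represent $j\in\nats$ by the pairs~$(t,t')$ from $\acc$ with $\Delta(t,t')=n_j$. The order and the relation~$\hat t(j)=a$ are then definable at depth zero. Addition and multiplication are defined by the existence of finite relations satisfying their recursion equations. Finite bijections define the relation ``$z$ is the $j$-th element of $Z$''. So, subsets of $Z$ represent all subsets of $\nats$, and Lemma~\ref{lem_match} lets us quantify over them at depth one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Order the isolated traces by the length of their shortest prefix shared with no other trace of $T$, and break ties lexicographically. Each length occurs finitely often, so this is a well-order, and it is definable at depth zero. If $\acc$ is finite, it is well-ordered lexicographically. By Lemma~\ref{lem_match}, it remains to reach the subsets of an infinite~$\acc$. Each scheme below begins by selecting an infinite maximal comb~$Z$ and, through Lemma~\ref{lem_arith}, a parameter~$r\subseteq\nats$.

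1.) Let $T$ be countable and $A\subseteq\acc$. Let $r$ encode a list of the $\hat t$ with $t\in A$, and let $\chi$ test for membership in this list.

Now, let $T$ be the uncountable trace set of a finite transition system. Some reachable vertex has two closed walks whose labels~$x,y$ do not commute. Otherwise, the closed walks at each reachable vertex would be labeled by powers of one word, and every trace would be ultimately periodic. For $u=xy$, $v=yx$, and a suitable $w$, we have $w\set{u,v}^\omega\subseteq T$. Let $k=\Delta(wuu^\omega,wuv^\omega)$. Match two traces of $T$ if they agree from position~$k$ onwards, while before position~$k$ one agrees with $wuu^\omega$ and the other with $wvu^\omega$. This matching is definable at depth zero from three traces, and it covers the perfect set~$P=wu\set{u,v}^\omega\subseteq\acc$.

Let $r$ encode a continuous injection~$h\colon\Sigma^\omega\to\set{\hat t\mid t\in P}$. Given $A\subseteq\acc$, Lemma~\ref{lem_match} reaches $A'=\set{x\in P\mid \hat x=h(\hat t)\text{ for some }t\in A}$ with a $1$-scheme. We recover $A$ at depth one as
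\begin{equation}\label{eq_decode}
A=\set{t\in\acc\mid h(\hat t)=\hat x\text{ for some }x\in A'}.
\end{equation}

2.) An uncountable analytic set has a nonempty perfect subset~$P$, which is contained in $\acc$. Choose $h$ as before and fix $p\in\ap$. Match $x,y\in\acc$ if $\hat x=h(a)$ and $\hat y=h(b)$ for traces~$a,b$ that differ only in the value of $p$ at position~$0$. This matching is definable at depth one. So, a $2$-scheme reaches $A'$, and (\ref{eq_decode}) applies.

3.) Let $r$ be the parameter of a projective well-order of $\Sigma^\omega$. Pulling it back along $t\mapsto\hat t$ gives a well-order of $\acc$ of depth one. Apply Lemma~\ref{lem_match}.
\end{proof}

\subsection{Depth One in the Constructible Universe}

The third bound is tight in $L$. Intuitively, on a sufficiently generic model, a guard of depth zero cannot notice that one trace is removed from a complicated set. So, its minimal solutions are simple.

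A \emph{coloring} is a function with finitely many values. We describe an assignment over $T$ by the coloring~$g$ of $T$ that records membership in the value of each variable, treating traces as singletons. For a further set~$X$, we write $g_X$ for the coloring that maps $t$ to $(g(t),1)$ if $t\in X$ and to $(g(t),0)$ otherwise.

\begin{theorem}\label{thm_one}
If $V=L$, then depth one does not suffice.
\end{theorem}

\begin{proof}
Let $|\ap|=1$. Using CH, choose reals~$t_\alpha$ and an increasing chain of countable $M_\alpha\prec H(\omega_1)$, for $\alpha<\omega_1$, as follows. The chain covers the reals, $M_\alpha$ contains all $t_\beta$ with $\beta<\alpha$, and $t_\alpha$ avoids all meager Borel sets coded in $M_\alpha$. We also arrange that $T=\set{t_\alpha\mid\alpha<\omega_1}$ is dense. By the Kuratowski--Ulam theorem, every tuple of distinct $t_\beta$ with $\beta\geq\alpha$ avoids all meager Borel sets coded in $M_\alpha$.

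\emph{Minimal solutions.} Let $X$ be a minimal solution of a guard of depth zero whose parameters, described by $g$, are relatively Borel in $T$. We show that $X$ is relatively Borel as well.

Let $f=g_X$, and let $R$ be the set of pairs~$(s,e)$ for which $f^{-1}(e)\cap[s]$ is uncountable. Take a countable $N\prec H(\omega_2)$ that contains $f$ and the sequence of the $(t_\alpha,M_\alpha)$, and let $B=T\cap N$. Tuples of distinct elements of $T\setminus B$ avoid all meager Borel sets coded in $N$. Call a coloring~$f'$ of $T$ \emph{similar} to $f$ if it agrees with $f$ on $B$, and $(f'^{-1}(e)\cap[s])\setminus B$ is uncountable for $(s,e)\in R$ and empty otherwise. By elementarity, $f$ is similar to itself.

View formulas of depth zero as first-order formulas over $T$ whose atoms are temporal formulas and color tests. For such a formula~$\xi(\bar c,\bar x)$, parameters~$\bar c$ from $T$, and colors~$\bar e$ for $\bar x$, we define an open set~$O(\xi,\bar c,\bar e)\subseteq(2^\omega)^{|\bar x|}$:
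\begin{itemize}
\item A temporal formula defines a Borel set. Take the regular open set that differs from it by a meager set.
\item For a color test, take everything or nothing, according to $f(\bar c)$ and $\bar e$.
\item For a disjunction, take the union. For a negation, take the interior of the complement.
\item For $\exists y.\ \xi$, take the union of three families: the sets~$O(\xi,\bar cc,\bar e)$ for $c\in T$, the sets for the formulas obtained from $\xi$ by replacing $y$ by some $x_i$, and the basic open sets~$Q$ with $Q\times[s]\subseteq O(\xi,\bar c,\bar ee)$ for some $(s,e)\in R$.
\end{itemize}
The map~$O$ is coded in $N$. Let $f'$ be similar to $f$, let $\bar c$ be from $B$, and let $\bar t$ consist of distinct elements of $T\setminus B$. By induction, $\xi(\bar c,\bar t)$ holds under $f'$ if and only if $\bar t\in O(\xi,\bar c,f'(\bar t))$. For temporal formulas and negations, this holds because $\bar t$ avoids the meager sets coded in $N$. For quantifiers, the three families account for witnesses in $B$, in $\bar t$, and elsewhere. Here, the union over $c\in T$ equals the union over $c\in B$, by elementarity applied to each basic open set.

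Taking $\bar t$ empty, we see that all colorings similar to $f$ satisfy the guard. Suppose some $t\in X\setminus B$ has $(s,(g(t),0))\in R$ for all its prefixes~$s$. Then $g_{X\setminus\set{t}}$ is similar to $f$, which contradicts minimality. Hence,
\[
X\setminus B=\set{t\in T\setminus B\mid (s,(g(t),0))\notin R\text{ for some prefix $s$ of $t$}}.
\]
Since $B$ is countable, $X$ is relatively Borel.

\emph{Diagonalization.} By Remark~\ref{rem_dual}, we only consider polarity~$\mn$. When a formula~$\phi(\pi,\pi')$ of depth one is evaluated on $T$, all sets selected by its quantifiers are relatively Borel, so they are coded by reals. Thus, the satisfaction relation of depth-one formulas under such assignments is coded by a set of reals, namely the unique one obeying the recursive clauses of the semantics. These clauses are expressible in third-order arithmetic with a predicate for $T$: arbitrary subsets of $T$ occur only in the minimality test for a guard of depth zero, and truth of first-order formulas over $T$ is third-order definable.

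Conversely, $\so$ interprets third-order arithmetic with this predicate. As $T$ is dense, $\acc=T$ and $\hat t=t$, so Lemma~\ref{lem_arith} applies. Both $T$ and $2^\omega$ have type~$\omega_1$ under $<_L$. The isomorphism between them is definable, because its proper initial segments are coded by reals. So, subsets of $T$ represent all sets of reals.

Hence, a $\so$ formula~$\phi^*(\pi,\pi')$ states on $T$ that the depth-one formula with number~$\Delta(\pi,\pi')$ fails for $(\pi,\pi')$. Every number is a value of $\Delta$ on $T$, so no formula of depth one is equivalent to $\phi^*$. By Lemma~\ref{lem_collapse}, depth one does not suffice.
\end{proof}

\section{A Universe with a Strict Hierarchy}

In this section, we prove the second part of Theorem~\ref{thm_main}. By Lemma~\ref{lem_collapse}, it follows from the next theorem. Throughout, $|\ap|=1$. As usual, we force over a countable universe satisfying $V=L$, which we denote by $L$.

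\begin{theorem}\label{thm_strict}
There is a forcing extension~$W$ of $L$ in which, for every $d$, some $\so$ formula is not equivalent under closed-world semantics to any formula of depth~$d$.
\end{theorem}

Intuitively, we build sets of traces~$T_0,T_1,\ldots$ with $|T_n|=\aleph_{n+1}$, and hide a well-order of $T_n$ in the subsets of $\omega_n$. Quantifying over the subsets of the well-ordered set~$T_{n-1}$ reveals it. So, $\so$ can uncover these well-orders one after the other. A guarded formula cannot keep up, as it has to use each well-order inside a guard to get access to the next one. The proof has four building blocks:
\begin{itemize}
\item Colorings of a set of Cohen reals are indistinguishable if they have the same large color classes in each cone and no small ones (Lemma~\ref{lem_hom}).
\item There are universes~$U_1\supseteq U_2\supseteq\cdots\supseteq W$ such that, in $U_n$, the sets~$T_n,T_{n+1},\ldots$ are plain sets of Cohen reals (Lemma~\ref{lem_univ}).
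\item In $W$, a $\so$ formula well-orders $T_n$ (Lemma~\ref{lem_define}).
\item Formulas of depth~$d$ cannot tell $W$ from $U_{d+1}$ (Lemma~\ref{lem_abs}).
\end{itemize}

\subsection{Colorings of Cohen Reals}

The \emph{profile} of a coloring~$f$ of a set of reals is the function~$\rho(s,e)=|f^{-1}(e)\cap[s]|$. A word~$s$ is \emph{stable} if $\rho(s',e)=\rho(s,e)$ for all extensions~$s'$ of $s$ and all colors~$e$, and no proper prefix of $s$ has this property. The cardinals~$\rho(s,e)$ cannot increase when $s$ is extended, so the cones of the stable words have a dense union. They are also pairwise disjoint. Hence, if $\rho$ belongs to a universe~$M$, every Cohen real over $M$ has exactly one stable prefix.

In the next lemma, the colorings may depend on the generic reals in an arbitrary way.

\begin{lemma}\label{lem_hom}
Let $M$ be a universe, and let $I\subseteq I^*$ be sets in $M$ with $\aleph_0<|I|<|I^*|$. Let $c=(c_i)_{i\in I^*}$ be $\bC(I^*)$-generic over $M$, and let $C=\set{c_i\mid i\in I}$. Let $f,f'\in M[c]$ be colorings of $C$ with the same profile~$\rho$, where $\rho\in M$ and every value of $\rho$ is zero or uncountable. Then, $M[c]\models\theta(f,a)\leftrightarrow\theta(f',a)$ for every formula~$\theta$ of set theory and every $a\in M$.
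\end{lemma}

\begin{proof}
Let $\lambda=|I|$. By the countable chain condition (ccc), $f$ and $f'$ depend on at most $\lambda$ coordinates. Choose in $M$ a set~$F\subseteq I^*\setminus I$ of $\lambda$ coordinates on which they do not depend. After adjoining the coordinates outside $I\cup F$ to $M$, we may assume that $I^*=I\cup F$ and $f,f'\in M[c\res I]$.

A \emph{label} is a pair~$\ell=(s,e)$ such that $s$ is stable and $\rho(\ell)>0$. The sets~$C_\ell=f^{-1}(e)\cap[s]$ partition $C$. Let $\bP\in M$ be the finite-support product that adds $\lambda$ unlabeled Cohen reals and, for each label~$\ell=(s,e)$, $\rho(\ell)$ many Cohen reals in $[s]$ labeled by $\ell$. Let $\dot h$ name the coloring that gives color~$e$ to the reals with a label~$(s,e)$. Permutations of coordinates that respect labels fix $\dot h$, and they can make any two conditions compatible. So, the trivial condition decides $\theta(\dot h,a)$.

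The forcing~$\bP$ is the same for $f$ and $f'$. Hence, it suffices to find a $\bP$-generic filter over $M$ that generates $M[c]$ and evaluates $\dot h$ to $f$.

By the same symmetry argument, the trivial condition of $\bC(I)$ forces that $C$ has a coloring with profile~$\rho$. So, $f$ has a $\bC(I)$-name~$\dot f$ that the trivial condition forces to be such a coloring. It induces names~$\dot C_\ell$.

\emph{Blocks.} We construct in $M$ a partition~$(R_\alpha)_{\alpha<\lambda}$ of $I$ into nonempty countable sets, and sets~$\Lambda_\alpha$ of labels, such that:
\begin{enumerate}
\item[(i)] For $i\in R_\alpha$, the value~$\dot f(\dot c_i)$ is decided by a maximal antichain supported in $\bigcup_{\beta\le\alpha}R_\beta$.
\item[(ii)] For $\ell=(s,e)$, the set~$\dot C_\ell\cap\set{\dot c_i\mid i\in R_\alpha}$ is forced to be dense in $[s]$ if $\ell\in\Lambda_\alpha$, and empty otherwise.
\end{enumerate}
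Let $I_\ell$ be the set of $i$ for which some condition forces $\dot c_i\in\dot C_\ell$. By the ccc, $|I_\ell|=\rho(\ell)$. It is forced that $\dot C_\ell$ has $\rho(\ell)$ elements in every subcone of $[s]$. So, there are names~$\dot C_{\ell,i}$, for $i\in I_\ell$, for pairwise disjoint countable subsets of $\dot C_\ell$ that are dense in $[s]$.

Join $i$ and $j$ by an edge if some condition forces $\dot c_j\in\dot C_{\ell,i}$ for some $\ell$. By the ccc, each $i$ yields only countably many such $j$. By disjointness and the ccc, each $j$ arises from only countably many $i$. Hence, all connected components are countable. A union of components satisfies (ii) if we assign to it the labels~$\ell$ for which it meets $I_\ell$.

Enumerate $I$ in type~$\lambda$, and fix a countable support for each $\dot f(\dot c_i)$. To obtain $R_\alpha$, take the least unused index, close it under components and these supports, and discard the indices used before. The result is a countable union of components, and (i) holds. The process exhausts $I$ in exactly $\lambda$ steps. As $\rho(\ell)$ is uncountable, (ii) implies that each label~$\ell$ belongs to exactly $\rho(\ell)$ many $\Lambda_\alpha$.

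\emph{Change of coordinates.} Let $\bB_\alpha$ add $\omega$ Cohen reals in $[s]$, labeled by $\ell$, for each $\ell=(s,e)\in\Lambda_\alpha$. Giving each block one coordinate from $F$, and one unlabeled coordinate of $\bP$, we can write
\[
\bC(I^*)=\prod_{\alpha<\lambda}(\bC(R_\alpha)\times\bC)\qquad\text{and}\qquad\bP=\prod_{\alpha<\lambda}(\bB_\alpha\times\bC)
\]
with finite supports. We build an increasing chain of isomorphisms between the completions of the products of the first $\alpha$ factors, for $\alpha\le\lambda$. For each $\beta<\alpha$ and each $\ell$, the isomorphism is to identify $\dot C_\ell\cap\set{\dot c_i\mid i\in R_\beta}$ with the set of reals labeled~$\ell$ that $\bB_\beta$ adds. The last isomorphism then maps the generic filter of $c$ to the filter we need.

At a limit, the union of the earlier algebras is dense on both sides, so the union of the isomorphisms extends. At a successor, we work in the common extension by the first $\alpha$ factors. It suffices to find there a suitable isomorphism between the completions of the next factors, since a name for it extends the isomorphism to the two-step iterations. By (i), the coloring of block~$\alpha$ now has a $\bC(R_\alpha)$-name.

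Let $\bE$ consist of the pairs~$(p,u)$ such that $p\in\bC(R_\alpha)$, $u$ is a finite partial injection from $\Lambda_\alpha\times\omega$ to $R_\alpha$, and $p$ forces $\dot c_{u(\ell,j)}\in\dot C_\ell$ for all $(\ell,j)$ in the domain of $u$. Order $\bE$ by extension in both components. It is countable, and $(p,u)\mapsto p$ is a projection to $\bC(R_\alpha)$.

The map sending $(p,u)$ to the condition~$(\ell,j)\mapsto p(u(\ell,j))$ is a projection to $\bB_\alpha$. Indeed, let $q$ extend the image of $(p,u)$. First, extend $p$ on the range of $u$ as $q$ demands. Then, for each of the finitely many further coordinates~$(\ell,j)$ of $q$, use (ii) to extend $p$ so that it forces $\dot c_i\in\dot C_\ell\cap[q(\ell,j)]$ for some $i$ outside the range of $u$, and set $u(\ell,j)=i$. By (ii) and density, the generic~$u$ is a bijection onto $R_\alpha$. So, $\bE$ forces that the reals labeled~$\ell$ are exactly the elements of $\dot C_\ell$ in block~$\alpha$.

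Thus, $\RO(\bC(R_\alpha))$ and $\RO(\bB_\alpha)$ embed completely into $\RO(\bE)$, and both quotients have countable dense subsets. The product of a countable forcing with $\bC$ is countable and atomless, so its completion is isomorphic to $\RO(\bC)$. Therefore,
\[
\RO(\bC(R_\alpha)\times\bC)\ \cong\ \RO(\bE\times\bC)\ \cong\ \RO(\bB_\alpha\times\bC),
\]
where the first isomorphism respects the embedding of $\bC(R_\alpha)$ and the second that of $\bB_\alpha$. Their composition is as required.
\end{proof}

\subsection{The Universes}

We work in $L$. For $n\geq1$, let $P_n$ be the power set of $\omega_n$, and let $E_n$ be the set of ordinals below $\omega_n$ of cofinality~$\omega_{n-1}$. Let $(D^n_\delta)$ be the $<_L$-least $\diamondsuit(E_n)$-sequence. For $y\in P_n$, the set
\[
S_{n,y}=\set{\delta\in E_n\mid D^n_\delta=y\cap\delta}
\]
is stationary. A condition of $\bQ_n$ is a function~$q$ whose domain is a subset of $P_n\setminus\set{\emptyset}$ of size at most $\aleph_{n-1}$, and whose values~$q(y)$ are closed bounded subsets of $\omega_n$ disjoint from $S_{n,y}$. Conditions are strengthened by enlarging the domain and end-extending the values. Let $\bQ$ be the full-support product of the $\bQ_n$. Let $I_n=\set{n}\times P_n$ and $I_{\geq n}=\bigcup_{k\geq n}I_k$.

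Let $G\times K$ be generic for $\bC(I_{\geq1})\times\bQ$. It yields Cohen reals~$c_{n,x}$ and, for $y\neq\emptyset$, clubs~$K_{n,y}\subseteq\omega_n$ disjoint from $S_{n,y}$. Subscripts such as those in $G_{<n}$ and $K_{\geq n}$ restrict the first index. Our sets of traces are
\[
T_0=2^\omega\cap L\qquad\text{and}\qquad T_n=\set{c_{n,x}\mid x\in P_n}\quad\text{for }n\geq1.
\]
For $x\in P_n$ and $j\in\nats$, let $\langle x,j\rangle=\set{j}\cup\set{\omega+\xi\mid\xi\in x}\in P_n$. We record the Cohen reals by keeping only some of the clubs:
\[
A_n=\set{\langle x,j\rangle\mid c_{n,x}(j)=1}\qquad\text{and}\qquad K^-_n=(K_{n,y})_{y\in A_n}.
\]
Finally, we define
\[
W=L[G,K^-_{\geq1}],\qquad U_n=L[G,K^-_{<n},K_{\geq n}],\qquad M_n=L[G_{<n},K^-_{<n},K_{\geq n}].
\]
These are universes between $L$ and $L[G,K]$, and hence forcing extensions of $L$. We have $L[G,K]=U_1\supseteq U_2\supseteq\cdots\supseteq W$. Intuitively, $U_n$ erases the records from level~$n$ onwards by adding all the remaining clubs.

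\begin{lemma}\label{lem_univ}
Let $n\geq1$.
\begin{enumerate}
\item $\omega_n$ is the same in $L$ and $U_1$. Every set of ordinals of size~$\aleph_n$ in $U_1$ is contained in a set of size~$\aleph_n$ in $L$.
\item $U_n$ and $W$ have the same $\omega_{n-1}$-sequences of ordinals.
\item In $W$, the set~$S_{n,y}$ is nonstationary if and only if $y\in A_n$.
\item $G_{\geq n}$ is $\bC(I_{\geq n})$-generic over $M_n$, we have $U_n=M_n[G_{\geq n}]$, and $T_0,\ldots,T_{n-1}\in M_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu=\omega_{n-1}$ and $z\in P_n$. Let $\bR_z$ be $\prod_{k\geq n}\bQ_k$ without the coordinate~$z$ of $\bQ_n$. For $z=\emptyset$, nothing is removed. We first show that $\bR_z$ adds no $\mu$-sequences of ordinals to $L$ and keeps $S_{n,z}$ stationary.

Descending sequences in $\bQ_k$ of length less than $\omega_{k-1}$ have lower bounds: take unions and add the suprema, whose cofinality is too small for them to be in $E_k$. Now, fix a condition~$r$, a sequence of $\mu$ dense open sets, and a name for a club in $\omega_n$. Build a continuous increasing chain~$(N_\xi)_{\xi<\omega_n}$ of elementary submodels of size~$\mu$ of a large $H(\kappa)$. Let $N_0$ contain these objects, $\bR_z$, $z$, and all ordinals up to $\mu$. Using GCH, let $N_{\xi+1}$ contain $\xi$ and all sequences from $N_\xi$ of length less than $\mu$.

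Choose $\delta\in S_{n,z}$ with $N_\delta\cap\omega_n=\delta$. As $\delta$ has cofinality~$\mu$, the set~$N_\delta$ is closed under sequences of length less than $\mu$. So, there is a descending $\mu$-sequence of conditions in $N_\delta$ below $r$ that meets all dense open sets in $N_\delta$. Let $y$ be a coordinate of $\bQ_n$ used by this sequence. The values at $y$ union up to a club in $\delta$. Moreover, $y\in N_\delta$ and $y\neq z$, so $y\cap\delta\neq z\cap\delta=D^n_\delta$. Thus, $\delta\notin S_{n,y}$, and we may add $\delta$ at coordinate~$y$. For $k>n$, a lower bound in $\bQ_k$ exists by closure. The resulting condition lies in all the given dense open sets and forces $\delta$ into the given club.

Next, let $\bS_n=\bC(I_{\geq1})\times\prod_{k<n}\bQ_k$. In the extension by $\bR_z$, it has the $\omega_n$-chain condition. For $n=1$, it is Cohen forcing. For $n\geq2$, the $\Delta$-system lemma applies: supports have size at most $\aleph_{n-2}$, each coordinate has at most $\aleph_{n-1}$ values, and $\aleph_{n-1}^{\aleph_{n-2}}=\aleph_{n-1}$ still holds. In particular, $\bS_n$ preserves $\omega_n$ and its stationary subsets.

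Taking $z=\emptyset$, we see that $\omega_n$ is a cardinal in $U_1$. Furthermore, a $\mu$-sequence of ordinals in $U_1$ has an $\bS_n$-name in $L[K_{\geq n}]$ that consists of $\mu$ constructible objects. This name is in $L$. Hence,
\begin{equation}\label{eq_seq}
\text{every $\omega_{n-1}$-sequence of ordinals in $U_1$ belongs to }L[G,K_{<n}].
\end{equation}

1.) We have just seen that all $\omega_n$ are preserved. Covering follows from (\ref{eq_seq}) for $n+1$ and the chain condition of $\bS_{n+1}$.

2.) Let $N=L[G,K^-_{<n}]\subseteq W$, so that $U_n=N[K_{\geq n}]$. Let $a\in U_n$ be a $\mu$-sequence of ordinals with name~$\dot a\in N$. By (\ref{eq_seq}), $a$ lies in $L[G,K_{<n}]\supseteq N$, over which $K_{\geq n}$ is generic. So, a single condition forces $\dot a=\check a$. It decides all values of $\dot a$, which gives $a\in N$.

3.) If $y\in A_n$, then $K_{n,y}\in W$. Otherwise, $W$ is contained in the extension by $\bR_y\times\bS_n$, in which $S_{n,y}$ is stationary.

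4.) Genericity follows from the product lemma, as $M_n\subseteq L[G_{<n},K]$. The rest holds by definition.
\end{proof}

\subsection{The Separation}

Fix $m\geq1$ and the model~$T=T_0\cup\cdots\cup T_m\in W$. By Lemma~\ref{lem_univ}.1, a subset of $T$ has the same cardinality in all the above universes that contain it. Let $Z=\set{1^j0^\omega\mid j\in\nats}$, which is an infinite comb.

\begin{lemma}\label{lem_define}
In $W$, some $\so$ formula with parameters~$T_0,\ldots,T_m,Z$ defines on $T$ a well-order of $T_m$.
\end{lemma}

\begin{proof}
We work in $W$ and show the following for $n\le m$, by induction:
\begin{enumerate}
\item[(a$_n$)] $\so$ interprets $(H(\omega_{n+1}),\in)$, and defines which elements of the interpretation represent a given trace of $T$.
\item[(b$_n$)] $\so$ defines a bijection between $T_n$ and the ordinals of this interpretation.
\end{enumerate}
Since $T$ is dense, $\acc=T$ and $\hat t=t$. Lemma~\ref{lem_arith} yields (a$_0$), through the usual coding of sets by well-founded extensional relations.

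Assume (a$_n$). The structure~$H(\omega_{n+1})$ defines $L_{\omega_{n+1}}$ and the restriction of $<_L$ to it. For $n=0$, this gives (b$_0$). For $n\geq1$, it defines $P_n$, the sets~$S_{n,y}$, and stationarity in $\omega_n$. By Lemma~\ref{lem_univ}.3, $c_{n,x}(j)=1$ if and only if $S_{n,\langle x,j\rangle}$ is nonstationary. So, the bijection~$x\mapsto c_{n,x}$ is definable. As $<_L$ orders $P_n$ in type~$\omega_{n+1}$, we get (b$_n$).

Now, assume (a$_n$) and (b$_n$). Through G\"odel's pairing function, subsets of $T_n$ represent all relations on $\omega_{n+1}$. Well-founded extensional relations on $\omega_{n+1}$ code the elements of $H(\omega_{n+2})$, and quantifying over isomorphisms defines equality and membership. The finite ordinals of the new interpretation are definably matched with those of the old one, so we can still read off the bits of a trace. This gives (a$_{n+1}$).
\end{proof}

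\begin{lemma}\label{lem_abs}
Let $d<m$, and let $W_1\subseteq W_2$ be among the universes~$U_{d+1},U_{d+2},\ldots,W$. A formula of depth~$d$, evaluated on $T$ under an assignment in $W_1$, has the same truth value in $W_1$ and in $W_2$.
\end{lemma}

\begin{proof}
We use induction on $d$. Formulas of depth zero are absolute, so let $d\geq1$. By Remark~\ref{rem_dual}, we only consider polarity~$\mn$. Let $g\in W_1$ be the coloring that describes an assignment. We prove the following claim about every $X\subseteq T$ in $W_2$:
\begin{itemize}
\item[$(\ast)$] Some $X'\in W_1$ satisfies, in $U_d$, the same formulas as $X$ under this assignment. If $X\notin W_1$, then so does $X\setminus\set{t}$ for some $t\in X$.
\end{itemize}

First, let us see why this suffices. Let $\gamma$ be a guard of depth~$d-1$ with parameters in $W_1$. By the induction hypothesis, evaluating $\gamma$ in $W_1$ or $W_2$ gives the same result as in $U_d$. If $X$ is a minimal solution in $W_2$, then the second part of $(\ast)$ shows that $X\in W_1$, and $X$ is minimal there as well. Conversely, suppose a solution~$X_0\in W_1$ has a proper subset~$X\in W_2$ that is a solution. The first part of $(\ast)$, with $X_0$ added to the assignment, yields such a subset in $W_1$. Hence, $\gamma$ has the same minimal solutions in $W_1$ and $W_2$. The lemma then follows by structural induction.

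To prove $(\ast)$, let $f=g_X$. We set aside a small part of $T$ so that Lemma~\ref{lem_hom} applies to the rest. Call a set~$f^{-1}(e)\cap[s]$ \emph{small} if it has at most $\aleph_d$ elements. Let $\rho(s,e)$ be zero if this set is small, and its cardinality otherwise. The function~$\rho$ is coded by a real, so $\rho\in W$ by Lemma~\ref{lem_univ}.2.

Recall that $U_d=M_d[G_{\geq d}]$ is a Cohen extension, and that $T_{<d}=T_0\cup\cdots\cup T_{d-1}\in M_d$ has size~$\aleph_d$. Fix names in $M_d$ for $f$ and $\rho$. By the ccc, $M_d$ contains a set~$J_0\subseteq I_{\geq d}$ of size~$\aleph_d$ that supports the names for $\rho$ and $f\res T_{<d}$, and that contains every $i\in I_{\geq d}$ for which $c_i$ lies in a small set. Also, $M_d$ contains a function assigning to each $i\in I_d\cup\cdots\cup I_m$ a countable support for $f(c_i)$.

In $M_d$, let $J_{k+1}$ be the $<_L$-least constructible subset of $I_{\geq d}$ of size~$\aleph_d$ that includes $J_k$ and the supports assigned to its elements. It exists by Lemma~\ref{lem_univ}.1. Then, $J=\bigcup_kJ_k$ is in $M_d$. It is the union of an $\omega$-sequence of constructible sets, so it is also in $W$ by Lemma~\ref{lem_univ}.2. Let
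\[
B=T_{<d}\cup(T\cap\set{c_i\mid i\in J})\qquad\text{and}\qquad M=M_d[G\res J].
\]
We have the following:
\begin{itemize}
\item $B\in W$ and $|B|=\aleph_d$. Since $X\in U_{d+1}$, Lemma~\ref{lem_univ}.2 gives $X\cap B\in W$.
\item $B$ includes all small sets, so $f\res(T\setminus B)$ has profile~$\rho$.
\item $\rho$ and $f\res B$ are in $M$, and $U_d$ is the extension of $M$ by the Cohen reals indexed by $I^*=I_{\geq d}\setminus J$.
\item $T\setminus B$ is indexed by $I=(I_d\cup\cdots\cup I_m)\setminus J$, and $|I|=\aleph_{m+1}<|I^*|$.
\end{itemize}
Apply Lemma~\ref{lem_hom} with the parameter~$f\res B$. It shows that a set~$X'\subseteq T$ in $U_d$ satisfies the same formulas in $U_d$ as $X$, provided that $X'\cap B=X\cap B$ and $g_{X'}\res(T\setminus B)$ has profile~$\rho$.

Since $\rho\in M$, the set~$T\setminus B$ is partitioned by the sets~$Y=(g^{-1}(e)\cap[s])\setminus B$, where $s$ is stable for $\rho$ and $e$ is a color of $g$. This partition is in $W_1$. For a piece~$Y$, let $a=\rho(s,(e,1))$ and $b=\rho(s,(e,0))$. In every subcone of $[s]$, the set~$Y\cap X$ has $a$ elements and $Y\setminus X$ has $b$ elements.

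We construct $X'$ in $W_1$. On $B$, it agrees with $X$. If $a=0$ or $b=0$, then $X\cap Y$ is $\emptyset$ or $Y$, and we let $X'$ agree with $X$ on $Y$. Otherwise, call $Y$ \emph{mixed}. Then, $a$ and $b$ are uncountable, and $Y$ has $\max\set{a,b}$ elements in every subcone of $[s]$. By transfinite recursion, split $Y$ into two parts that both have this property. Shrink one part to a set of size~$\min\set{a,b}$ that has this many elements in every subcone, and move the rest to the other part. In this way, we can choose $X'\cap Y$ to have $a$ elements, and $Y\setminus X'$ to have $b$ elements, in every subcone. So, $g_{X'}\res(T\setminus B)$ has profile~$\rho$, which proves the first part of $(\ast)$.

If $X\notin W_1$, then $X\neq X'$, so some piece~$Y$ is mixed. Removing one trace of $X\cap Y$ from $X$ changes neither $X\cap B$ nor the profile. This proves the second part.
\end{proof}

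\begin{proof}[Proof of Theorem~\ref{thm_strict}]
Given $d$, let $m=d+1$. Suppose that, in $W$, the formula from Lemma~\ref{lem_define} is equivalent to a formula~$\phi$ of depth~$d$. By Lemma~\ref{lem_abs}, $\phi$ defines the same linear order on $T_m$ in $U_m=M_m[G_{\geq m}]$. Let $c_i$ be its least element. Over $M_m$, some condition~$p\in\bC(I_{\geq m})$ forces that $\phi$ defines a linear order on $T_m$ with least element~$\dot c_i$.

Choose $j\in I_m\setminus\set{i}$ outside the support of $p$, and swap the coordinates~$i$ and $j$. This automorphism fixes the names for $T$ and for all parameters of $\phi$, since $T_0,\ldots,T_{m-1}$ and $Z$ are in $M_m$. It maps $p$ to a compatible condition that forces $\dot c_j$ to be the least element. As $\dot c_i\neq\dot c_j$ is forced, this is a contradiction.
\end{proof}

Theorem~\ref{thm_main} now follows: its first part from Theorems~\ref{thm_upper}.3 and~\ref{thm_one}, and its second part from Theorem~\ref{thm_strict} and Lemma~\ref{lem_collapse}, applied in $W$.

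\begin{thebibliography}{99}

\bibitem{BFFM}
R.~Beutner, B.~Finkbeiner, H.~Frenkel, and N.~Metzger.
\newblock Second-order hyperproperties.
\newblock In \emph{CAV}, 2023. arXiv:2305.17935.

\bibitem{CEG}
M.~Cadoli, T.~Eiter, and G.~Gottlob.
\newblock Complexity of nested circumscription and nested abnormality theories.
\newblock arXiv:cs/0207072, 2002.

\bibitem{hyperltl}
M.~R. Clarkson, B.~Finkbeiner, M.~Koleini, K.~K. Micinski, M.~N. Rabe, and C.~S\'anchez.
\newblock Temporal logics for hyperproperties.
\newblock In \emph{POST}, 2014.

\bibitem{EG}
T.~Eiter and G.~Gottlob.
\newblock Propositional circumscription and extended closed-world reasoning are $\Pi^P_2$-complete.
\newblock \emph{Theoretical Computer Science}, 114, 1993.

\bibitem{FFR}
B.~Finkbeiner, H.~Frenkel, and T.~Rohde.
\newblock Complexity of model checking second-order hyperproperties on finite structures.
\newblock arXiv:2601.12361, 2026.

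\bibitem{Finkel}
O.~Finkel.
\newblock The complexity of infinite computations in models of set theory.
\newblock \emph{Logical Methods in Computer Science}, 5(4), 2009.

\bibitem{FFZ}
V.~Fischer, S.-D. Friedman, and L.~Zdomskyy.
\newblock Projective wellorders and mad families with large continuum.
\newblock \emph{Annals of Pure and Applied Logic}, 162, 2011.

\bibitem{FKTZ}
M.~Fortin, L.~B. Kuijer, P.~Totzke, and M.~Zimmermann.
\newblock HyperLTL satisfiability is $\Sigma^1_1$-complete, HyperCTL$^*$ satisfiability is $\Sigma^2_1$-complete.
\newblock In \emph{MFCS}, 2021. arXiv:2105.04176.

\bibitem{FRZ}
H.~Frenkel, G.~Regaud, and M.~Zimmermann.
\newblock The complexity of second-order HyperLTL.
\newblock Journal version, 2026. arXiv:2311.15675.

\bibitem{FZ}
H.~Frenkel and M.~Zimmermann.
\newblock The complexity of second-order HyperLTL.
\newblock In \emph{CSL}, 2025.

\bibitem{Jech}
T.~Jech.
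\newblock \emph{Set Theory}.
\newblock Springer, third edition, 2003.

\bibitem{Jensen}
R.~B. Jensen.
\newblock The fine structure of the constructible hierarchy.
\newblock \emph{Annals of Mathematical Logic}, 4, 1972.

\bibitem{KS}
A.~Karagila and P.~Schlicht.
\newblock How to have more things by forgetting how to count them.
\newblock arXiv:1910.14480, 2020.

\bibitem{RZ}
G.~Regaud and M.~Zimmermann.
\newblock The complexity of fragments of second-order HyperLTL.
\newblock arXiv:2501.19046, 2025.

\end{thebibliography}

\end{document}
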